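# A statistical–computational gap for weighted infection graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference from a single outbreak in the contagion model of Khim and Loh, whose edge weights are log-linear in known covariates. We show that losing the order of the transmissions can make inference intractable while leaving the relevant information intact. For each fixed small $\varepsilon>0$, we construct a sequence of graphs with covariates, polynomial outbreak sizes, and parameter sets $\Theta$ on which one coefficient equals $\pm1$. The unordered transmission counts yield a confidence interval for this coefficient that is valid at every parameter vector and, with probability $1-\varepsilon$, has length at most $\varepsilon$ on $\Theta$. From ordered data, such an interval is computable in polynomial time. However, unless NP = RP, no polynomial-time algorithm given the counts finds the sign of the coefficient with probability $1/2+\varepsilon$ throughout $\Theta$. A second construction gives the same gap when the order is known and the sources are not. Finally, we show that on every graph the log-likelihood is concave without order information, provided the tree of individual cases and the last case are known.

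## 1 Introduction

Records of an outbreak on a network are rarely complete. Sequencing may establish how often a disease passed between two regions without dating the transmissions, and surveillance may date cases without tracing their sources. In either situation, one would like to know whether a covariate helps or hinders the spread. The answer may no longer be in the data, or it may be there but too expensive to extract.

Khim and Loh [11] introduced a Pólya urn model for such questions. When the ordered list of transmissions is observed, their log-likelihood is concave, and its maximizer is consistent and asymptotically normal on a fixed strongly connected graph. For unordered data, they note that the likelihood is a large sum that need not be log-concave, and they propose two substitutes. For unknown sources, they retain their theory only when the weights do not depend on the source. These difficulties concern one estimator. They leave open whether some other efficient method could extract whatever the incomplete data contain.

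Several kinds of negative results are known in related models. Prasse and Van Mieghem [14] prove that maximum likelihood reconstruction of an SIS network is NP-hard for worst-case data, which does not rule out good estimators for data drawn from the model. Lalovic and Kiss [12] show that infection times need not identify a contact graph, an obstruction that is purely statistical. Closest in spirit are Montanari [13] and Bresler, Gamarnik and Shah [6], who show that estimation from sufficient statistics can be intractable, and Bogdanov, Mossel and Vadhan [4], who treat Markov random fields with hidden nodes. Those results concern families in which evaluating or sampling the complete-data distribution is hard in general. Here both tasks are easy. Most statistical–computational gaps rest on average-case conjectures [3, 5]; as in Zhang, Wainwright and Jordan [17], we need only a worst-case assumption.

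In this paper, we show that the tractability established in [11] cannot be extended to all graphs and covariates under either form of incomplete data, unless NP = RP. The lower bounds apply to every polynomial-time estimator, on outbreaks generated by the model. To our knowledge, they are the first computational lower bounds for this model.

Our main device is a small subgraph whose transmission counts certify that a coefficient is near $+1$ or $-1$, yet with constant probability conceal which. We combine it with several known ideas: secret sharing against partial leakage [10], the XOR lemma for total variation [16], the linear description of parity [9], and self-reduction to a promise problem [8]. Our concavity result uses Prékopa's theorem in the manner familiar from random utility models [2].

Section 2 describes the model. Section 3 presents the gap for unordered data, and Section 4 treats unknown sources and known transmission trees. Section 5 discusses limitations. Proofs are in the appendices.

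## 2 Background and problem setup

### 2.1 Stochastic spreading model

Let $\mathcal G$ be a strongly connected directed graph with $n$ vertices and $m$ edges. Edge $e$ has a known covariate vector $x_e\in\mathbb R^d$ and weight $w(e)=\exp(x_e^T\beta)$. The matrix with rows $x_e$ is denoted by $X$.

The first infected vertex $v_1$ is uniformly random. At step $t\ge2$, an edge $e_t=(u_t,v_t)$ *fires*, and $v_t$ gains one infection. Edge $(u,v)$ is chosen with probability proportional to $b_t(u)w(u,v)$, where $b_t(u)$ is the number of earlier infections of $u$.

The three observation schemes of [11] are:

- the ordered data $\mathcal O_k=(v_1,e_2,\dots,e_k)$;
- the unordered data $\mathcal U_k=\{e_2,\dots,e_k\}$, a multiset in which $e$ has multiplicity $c(e)$;
- the data with unknown sources, $\mathcal I_k=(v_1,\dots,v_k)$.

### 2.2 Inference for one coefficient

Our target is the first coordinate $\beta_1$. Fix a rational $\varepsilon\in(0,1/10)$.

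**Definition 1.** A data-dependent interval $I$ is *valid* if $\mathbb P_\beta(\beta_1\in I)\ge1-\varepsilon$ for every $\beta\in\mathbb R^d$. It is *short on* $\Theta$ if its length is at most $\varepsilon$ with probability at least $1-\varepsilon$, for every $\beta\in\Theta$.

Since validity is required on all of $\mathbb R^d$, an interval cannot become short by assuming that $\beta\in\Theta$.

## 3 Estimation without order information

### 3.1 Main result

**Theorem 2.** *For every sufficiently large $N$, there are a strongly connected loopless graph, a covariate matrix $X$ and an outbreak size $k\le\mathrm{poly}(N)$, all constructible in time $\mathrm{poly}(N)$, and a set $\Theta\subset[-2,2]^d$ on which $\beta_1\in\{-1,1\}$, with the following properties.*

*(a) An interval that is valid and short on $\Theta$ can be computed from $\mathcal O_k$ in polynomial time.*

*(b) There is an interval based on $\mathcal U_k$ that is valid and short on $\Theta$.*

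*(c) Unless NP = RP, no randomized polynomial-time algorithm given $\mathcal U_k$ outputs $\beta_1$ with probability at least $1/2+\varepsilon$ for all large $N$ and all $\beta\in\Theta$. Unless NP $\subseteq$ P/poly, the same holds for polynomial-size circuits.*

The polynomials depend on $\varepsilon$. The matrix $X$ has rank $d$ and $\mathbf 1$ is not in its column space, so the hypotheses of the asymptotic theory in [11] hold.

There is only one graph and one covariate matrix for each $N$. The statement about circuits therefore allows unlimited preprocessing of both. Part (c) covers the estimators proposed in [11], and any EM or Monte Carlo method, when run for polynomial time.

**Corollary 3.** *Assume NP $\ne$ RP, and let $I$ be a valid interval computed from $\mathcal U_k$ in polynomial time. For infinitely many $N$, there is a $\beta\in\Theta$ at which $I$ contains both $-1$ and $1$ with probability greater than $1-4\varepsilon$.*

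### 3.2 Encoding a formula

The construction uses constants $\eta=\varepsilon/10$, $R=\lceil1/\eta\rceil$ and $J$, an integer $M$ of order $\log N$, and an integer $L=\mathrm{poly}(N)$. The last three are fixed in Appendix A.1. Put $\Lambda=\log L$. Every weight has the form $L^{\ell(\beta)}$, where the *exponent* $\ell$ is a linear form with integer coefficients.

Write $\beta=(\alpha,\gamma,\sigma,\lambda)$, so that $\beta_1=\alpha_1$. The coordinates are:

- *variables* $\alpha_i$, for $i\le N$;
- *shares* $\gamma_{ij}$, for $i\le N$ and $j\le M$;
- a *switch* $\sigma_C$ for each clause $C$;
- a scale $\lambda$.

A clause is any triple of literals $\pm\alpha_i$, with repetitions allowed, and $C(\alpha)$ denotes their sum. An assignment $a\in\{\pm1\}^N$ satisfies $C$ if $C(a)\ge-1$. A formula is a set of clauses. We call it *decisive* if it is satisfiable and all its satisfying assignments have the same first coordinate.

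Consider the linear forms
$$\pm\alpha_1-\lambda,\qquad \pm\gamma_{ij}-\lambda, \tag{1}$$
$$\sum_{j}r_j\gamma_{ij}-\Big(\prod_j r_j\Big)\alpha_i-(M-1)\lambda\qquad(i\le N,\ r\in\{\pm1\}^M), \tag{2}$$
$$\sigma_C-C(\alpha)-2\lambda. \tag{3}$$

The graph has an origin $o$. For each form $f$ above, a *guard* edge leaves $o$ with exponent $Rf-\lambda$. For each clause $C$, a *flag* edge leaves $o$ with exponent $R(\sigma_C-\lambda)+\lambda$. Each guard and flag ends at its own *terminal* vertex. A terminal vertex has a single outgoing *return* edge, which leads to $o$ and has exponent $-15\lambda$.

For a formula $\phi$ and a satisfying assignment $a$, let $\Theta(\phi,a)$ consist of the vectors with
$$\lambda=1,\qquad\alpha=a,\qquad\sigma_C=2\cdot\mathbf 1\{C\in\phi\}-1,\qquad\gamma_{ij}=s_{ij}+\xi_{ij}/\Lambda,$$
where $s_{ij}\in\{\pm1\}$, $\prod_js_{ij}=a_i$ and $|\xi_{ij}|\le J$. Let $\Theta$ be the union of these sets over decisive $\phi$ and their satisfying assignments.

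On $\Theta$, the guards will stay silent and the flags will display $\phi$. Conversely, silent guards certify a satisfying assignment once the shares are known to be near $\pm1$.

**Lemma 4.** *Suppose that $\beta\in\mathbb R^d$, a formula $\psi$ and signs $s_{ij}$ satisfy:*

*(i) $M|\lambda-1|\le\eta$;*

*(ii) every guard has exponent at most $\eta$, and the flag of every $C\in\psi$ has exponent at least $-\eta$;*

*(iii) $\sum_j|\gamma_{ij}-s_{ij}|\le2\eta$ for every $i$.*

*Then $a_i=\prod_js_{ij}$ defines an assignment satisfying $\psi$, and $|\alpha_1-a_1|\le\varepsilon/2$.*

### 3.3 The infection graph

It remains to certify condition (iii) without revealing the signs. We add a trigger $p$, a hub $h$, vertices $z_{ij}$ and one more terminal vertex $q$, with the following edges.

| edge | $(o,p)$ | $(o,h)$ | $(p,h)$ | $(p,q)$ | $(h,z_{ij})$ | $(z_{ij},q)$ |
|---|---|---|---|---|---|---|
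| exponent | $0$ | $\lambda$ | $8\lambda$ | $17\lambda$ | $-\lambda$ | $\gamma_{ij}+4\lambda$ |

We take $k=L^{14}+2$.

In continuous time, a period of order $1$ passes before $p$ is infected. The edge $(p,q)$ then exhausts the outbreak in time about $L^{-3}$. Each $z_{ij}$ is infected about $L$ times during this burst, and with constant probability it is also infected *early*, before $p$.

One early case is infectious for about $L^2$ times as long as all the late cases together, yet it cannot be noticed in the count $c(h,z_{ij})$. The order of magnitude of $c(z_{ij},q)$ is therefore as follows.

| | no early case | an early case |
|---|---|---|
| $\gamma_{ij}\approx-1$ | $L$ | $L^3$ |
| $\gamma_{ij}\approx+1$ | $L^3$ | $L^5$ |

The order of transmissions resolves the ambiguity at $L^3$, but the counts do not. A variable stays hidden as long as one of its $M$ shares does, so the counts can be simulated without knowing a satisfying assignment. Appendix A contains the proof.

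## 4 Extensions

### 4.1 Unknown sources

**Theorem 5.** *Theorem 2 and Corollary 3 hold with $\mathcal I_k$ in place of $\mathcal U_k$, for a different sequence of graphs, covariates and outbreak sizes.*

Thus, unless NP = RP, no efficient method can match the best intervals for general source-dependent weights. The proof, in Appendix B.1, hides each share by symmetry between two possible sources.

### 4.2 Known transmission trees

In Section 3.3, the counts do not say which case at $h$ infected $z_{ij}$. Once such information is supplied, the missing order causes almost no loss of concavity.

Regard each infection as a *case*, and attribute each transmission from $u$ to a uniformly chosen earlier case at $u$. This defines a rooted *case tree* whose nodes are labeled by vertices of $\mathcal G$.

**Proposition 6.** *Suppose that the case tree is observed, with the last case marked and no other order information. For every strongly connected graph and all covariates, the log-likelihood is concave in $\beta$. In particular, if the edges of $\mathcal U_k$ are distinct and form a tree directed away from a root, then the likelihood of $\mathcal U_k$ is a sum of at most $k-1$ log-concave functions.*

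The proof is in Appendix B.2. The mark is needed. Consider a root of total outgoing weight $1$ with two children of total outgoing weights $r$ and $r'$. The unmarked likelihood is proportional to $(1+r)^{-1}+(1+r')^{-1}$, which is not log-concave in $(\log r,\log r')$.

## 5 Discussion

Our graphs are engineered, and the gap is a finite-sample phenomenon. On a fixed graph, the estimator of [11] based on limiting proportions is consistent as $k\to\infty$. Our results show that no efficient method is competitive on every graph and covariate matrix at polynomial outbreak sizes, unless NP = RP.

The interval in Theorem 2(b) concerns one coefficient, while the shares remain unidentified nuisance parameters. We also make no claim about the accuracy of the unordered maximum likelihood estimator. It would be interesting to obtain a gap for the whole vector $\beta$, or for random covariates.

## Appendix A. Proofs for Section 3

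### A.1 Preliminaries

**Constants.** Put $A=\lceil30/\varepsilon\rceil$. Lemma 10 supplies an integer $J$ and a rational $\delta\in(0,1/2]$ that depend only on $A$. Set
$$M=\lceil2\delta^{-1}\log_2N\rceil,\qquad L=2^{BM},$$
where the integer $B\ge20$ is chosen last.

Constants in $O(\cdot)$ and $\asymp$ depend only on $\varepsilon$, never on $B$, $N$ or $\beta$. Terms $o(1)$ refer to $N\to\infty$ and are uniform in $\beta$. Since $M/\Lambda=1/(B\log2)$, we may choose $B$ so that each of the finitely many terms written $O(M/\Lambda)$ below is at most $\eta$. For large $N$, we have $2^M\ge N^4$ and $m\le4^M\le L^{1/10}$.

The matrix $X$ has rank $d$, because the exponents of $(o,h)$, the guards and the flags determine $\beta$. The edge $(o,p)$ has zero covariates, so $\mathbf 1$ is not in the column space.

On $\Theta$, every form (1)–(3) is at most $MJ/\Lambda$. Indeed, if $\xi=0$, then (2) equals $0$ when $r=(s_{ij})_j$, and is at most $2-2l$ when these vectors differ in $l\ge1$ places. The other forms are immediate. Hence on $\Theta(\phi,a)$ the guards have exponents at most $-1/2$. The flags have exponent $1$ for $C\in\phi$, and at most $-1$ otherwise.

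**Proof of Lemma 4.** By (i) and (ii), every form satisfies $f\le(\lambda+\eta)/R\le2\eta$, and $\sigma_C\ge1-3\eta$ for $C\in\psi$. Taking $r_j=s_{ij}$ in (2) gives
$$a_i\alpha_i\ge(M-2\eta)-(M-1+\eta)-2\eta=1-5\eta.$$
By (1), we have $|\alpha_1|\le1+3\eta$, so $|\alpha_1-a_1|\le5\eta=\varepsilon/2$.

If $a$ violated some $C\in\psi$, then $C(\alpha)\le-3(1-5\eta)$. The form (3) would then be at least $2-20\eta>2\eta$, a contradiction. ∎

**Continuous time.** With probability $1-o(1)$, the vertex $v_1$ is terminal, and then $e_2$ is its return edge. We work on this event and place $e_2$ at time $0$. From now on $t$ is real, and $b_t(u)$ counts the infections of $u$ up to time $t$.

Let the $\Pi_e$ be independent unit-rate Poisson processes. Let $e=(u,v)$ fire
$$\Pi_e\big(w(e)\tau_u(t)\big)\ \text{ times in }(0,t],\qquad\text{where }\tau_u(t)=\int_0^tb_y(u)\,dy.$$
Edge $e$ then fires at rate $b_t(u)w(e)$, so the jump chain is the model of Section 2.1 (see [1] and [7, Chapter 6]). Let $T$ be the time of $e_k$.

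Let $\mathcal R$ be the event that, for every edge $e$,

- (R1) $y/2\le\Pi_e(y)\le2y$ for all $y\ge\sqrt L$;
- (R2) the first point of $\Pi_e$ lies in $[m^{-2},m^2]$.

Chernoff and union bounds give $\mathbb P(\mathcal R)=1-o(1)$. Under (R1), we have $\Pi_e(y)\asymp y$ whenever $y\ge\sqrt L$ or $\Pi_e(y)>2\sqrt L$.

**Lemma 7.** *Suppose that $\mathcal R$ holds and that $o$ is infected only once up to a time $t\asymp1$. An edge out of $o$ that is silent up to time $t$ has exponent at most $\eta$. One that has fired has exponent at least $-\eta$.*

*Proof.* By (R2), we have $w(e)t\le m^2$ in the first case and $w(e)t\ge m^{-2}$ in the second. Also, $(2\log m+|\log t|)/\Lambda=O(M/\Lambda)$. ∎

### A.2 Exposure times

The *pruned process* uses the same $\Pi_e$, but no return edge fires after time $0$ and $(o,p)$ fires only once. It agrees with the true process until one of these rules is first needed.

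Let $S<S'$ be the first two points of $\Pi_{(o,p)}$, so that $p$ is infected at time $S$. The *backbone* consists of $\Pi_{(o,p)}$, $\Pi_{(o,h)}$ and $\Pi_{(p,h)}$. It is *good* if these three processes satisfy (R1) and
$$S\ge1/A,\qquad S+1/A\le S'\le A.$$
The backbone is good with probability at least $1-4/A-o(1)$.

Let $\chi_{ij}=1$ if $z_{ij}$ has no infection before time $S$, and let $\chi_{ij}=0$ otherwise.

**Lemma 8.** *Suppose that $L^\lambda\asymp L$, and let $u$ range over an interval on which $u\asymp L^{-3}$. Condition on a good backbone in the pruned process.*

*(i) The infection times of the $z_{ij}$ form independent Poisson processes with a common nondecreasing intensity. This intensity is $O(1)$ on $[0,S]$, is $\asymp1$ on $[S/4,S]$, and is $\asymp L^4$ at time $S+u$.*

*(ii) With probability $1-o(1)$, there are numbers $\Delta_{ij}\ge0$ with $\max_i\sum_j\Delta_{ij}=O(M)$ such that, for all $i$, $j$ and $u$,*
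$$b_{S+u}(z_{ij})\asymp L,\qquad\log\tau_{z_{ij}}(S+u)=-2\Lambda\chi_{ij}+O(1+\Delta_{ij}).$$

*Proof.* The intensity is $L^{-\lambda}b_t(h)$, where
$$b_t(h)=\Pi_{(o,h)}(L^\lambda t)+\Pi_{(p,h)}\big(L^{8\lambda}(t-S)_+\big).$$
Part (i) follows from (R1).

For (ii), write $z=z_{ij}$. The intensity has integral $\asymp L$ over $[0,S+u]$, so (R1) gives $b_{S+u}(z)\asymp L$. Using this at $u/2$ and at $u$, together with monotonicity, we obtain
$$\tau_z(S+u)-\tau_z(S)\asymp L^{-2}.$$
Put $\Delta_{ij}=0$ if $\chi_{ij}=1$, and $\Delta_{ij}=|\log\tau_z(S)|$ otherwise. The formula for $\log\tau_z(S+u)$ follows.

If $t_1,t_2,\dots$ are the early infection times of $z$, then $\tau_z(S)=\sum_l(S-t_l)$. Their intensity and $S$ are both $O(1)$, so
$$\mathbb E\,e^{\Delta_{ij}/2}\le1+\big(\mathbb E\,\tau_z(S)\big)^{1/2}+\mathbb E\sum_l(S-t_l)^{-1/2}=O(1).$$
The $\Delta_{ij}$ are independent. By Markov's inequality, there is a constant $K$ such that $\mathbb P(\sum_j\Delta_{ij}>KM)\le2^{-M}$. A union bound over $i$ finishes the proof. ∎

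Define the *readings* $\rho_{ij}=\log_Lc(z_{ij},q)$, with $\log0=-\infty$. Suppose that $\mathcal R$ and the conclusion of Lemma 8(ii) hold, that the true and pruned processes agree up to time $T$, and that $T-S\asymp L^{-3}$. Then
$$\rho_{ij}=\gamma_{ij}+4-2\chi_{ij}+O\big((1+\Delta_{ij})/\Lambda\big), \tag{4}$$
provided that $c(z_{ij},q)>2\sqrt L$ or $w(z_{ij},q)\tau_{z_{ij}}(T)\ge\sqrt L$.

### A.3 Validity of the intervals

Let $\hat\phi$ be the set of clauses whose flags fired. Let $\mathcal P$ be the following event, which is determined by $\mathcal U_k$:

- (P1) the return edges carry one transmission in total, and $c(o,p)=1$;
- (P2) $L/(2A)\le c(o,h)\le2AL$ and $c(p,q)\ge L^{14}/2$;
- (P3) every guard is silent;
- (P4) $\sum_j\operatorname{dist}(\rho_{ij},\{1,3,5\})\le\eta$ for every $i$.

On $\mathcal P$, let $\bar\rho_{ij}$ be the element of $\{1,3,5\}$ nearest to $\rho_{ij}$, and put
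$$\hat s_{ij}=\bar\rho_{ij}-4+2\chi_{ij}.$$
These odd integers can be computed from $\mathcal O_k$.

Each of our two intervals is either $\mathbb R$ or a closed interval of length $\varepsilon$.

- Given $\mathcal O_k$, we center the interval at $\prod_j\hat s_{1j}$ if $\mathcal P$ holds, and output $\mathbb R$ otherwise. This takes polynomial time.
- Given $\mathcal U_k$, we check whether $\mathcal P$ holds and $\hat\phi$ is decisive. If so, we center the interval at the common first coordinate of the satisfying assignments. Otherwise we output $\mathbb R$.

Fix any $\beta\in\mathbb R^d$. Suppose that $\mathcal R$ and $\mathcal P$ hold and that the backbone is good. By (P1), the true and pruned processes agree up to time $T$, and $S\le T<S'$. Thus $T\asymp1$.

Now (P2) and (R1) give $L^\lambda T\asymp L$, so $L^\lambda\asymp L$. If $\beta$ violates this deterministic condition, the events above cannot occur together. Otherwise Lemma 8 applies, and we discard its exceptional event.

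Since $c(p,q)\asymp L^{14}$, property (R1) gives $T-S\asymp L^{-3}$. By (P4), we may use (4), which yields
$$\sum_j|\gamma_{ij}-\hat s_{ij}|\le\eta+O(M/\Lambda)\le2\eta.$$
We also have $M|\lambda-1|=O(M/\Lambda)\le\eta$, and Lemma 7 gives hypothesis (ii) of Lemma 4 with $\psi=\hat\phi$. The guards for (1) then imply $|\gamma_{ij}|\le1+3\eta$, so the odd integers $\hat s_{ij}$ equal $\pm1$.

By Lemma 4, the assignment $a_i=\prod_j\hat s_{ij}$ satisfies $\hat\phi$, and $|\beta_1-a_1|\le\varepsilon/2$. Both intervals therefore contain $\beta_1$. Off $\mathcal P$, they equal $\mathbb R$. Each fails with probability at most $4/A+o(1)\le\varepsilon$, so both are valid.

### A.4 The data on $\Theta$

Put $T^*=S+L^{-3}$. The *ideal data* consist of:

- the transmission $e_2$;
- no transmissions on the guards;
- the counts of the pruned process at time $T^*$ on all other edges except $(p,q)$;
- the count on $(p,q)$ that brings the total to $k-1$.

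A *guardless* weight vector for $\phi$ is obtained as in the definition of $\Theta(\phi,a)$, but with arbitrary signs $s_{ij}$ and with weight zero on every guard. Since $\alpha$ appears only in the guards, no satisfying assignment is needed to define it.

**Lemma 9.** *Under any $\beta\in\Theta(\phi,a)$, or any guardless weight vector for $\phi$, the following holds with probability at least $1-4/A-o(1)$: the data $\mathcal U_k$ equal the ideal data, $\mathcal P$ holds, and $\hat\phi=\phi$.*

*Proof.* Assume $\mathcal R$, a good backbone and the conclusion of Lemma 8(ii). Consider the pruned process up to time $T^*+L^{-9}$.

We have $b_t(h)=O(L^5)$, $b_t(z_{ij})=O(L)$ and $\tau_{z_{ij}}(t)\le L^\eta$. Also $w(z_{ij},q)=O(L^5)$ and $m\le L^{1/10}$. Hence the edges other than $(p,q)$ carry $O(L^6)$ transmissions and have total rate $O(L^8)$.

At the times $T^*\pm L^{-9}$, the count on $(p,q)$ is Poisson with mean $L^{14}\pm L^8$. By Chebyshev's inequality, both counts are within $L^8/2$ of their means with probability $1-o(1)$. The $L^{14}$-th transmission after time $0$ then falls in the window $[T^*-L^{-9},T^*+L^{-9}]$.

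The window begins at a stopping time, and the rates of the other edges stay constant until one of them fires. The probability that one fires in the window is therefore $O(L^8L^{-9})+o(1)$.

Up to that transmission, each return edge $(v,o)$ satisfies $w(v,o)\tau_v\le L^{-15}kA<m^{-2}$. By (R2), none would fire in the true process. The time $S'$ also lies beyond the window. Thus the two processes agree up to time $T$.

By Lemma 7, the guards are silent and $\hat\phi=\phi$. This identifies $\mathcal U_k$ with the ideal data and gives (P1)–(P3).

Finally, $w(z_{ij},q)\tau_{z_{ij}}(T)\ge L^{1-2\eta}$, so (4) applies. Since $s_{ij}+4-2\chi_{ij}\in\{1,3,5\}$, the sum in (P4) is $O(M/\Lambda)\le\eta$. ∎

Both intervals are therefore short on $\Theta$. This proves parts (a) and (b) of Theorem 2.

### A.5 Hiding the assignment

Take $\lambda=1$ and condition on a good backbone. Let $Q_s$ be the law of the two counts on $(h,z_{ij})$ and $(z_{ij},q)$ in the pruned process at time $T^*$, when $s_{ij}=s$ and $\xi_{ij}$ is uniform on $[-J,J]$.

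**Lemma 10.** *There are $J$ and $\delta>0$, depending only on $A$, such that $\mathrm{TV}(Q_{+1},Q_{-1})\le1-\delta$ for every good backbone and all large $L$.*

*Proof.* All constants in this proof depend only on $A$. Let $n_1$ and $n_2$ count the infections of $z=z_{ij}$ in $[0,S]$ and in $(S,T^*]$, respectively. Let $V$ be the contribution of the latter infections to $\tau=\tau_z(T^*)$.

By Lemma 8(i), the numbers of infections in $(S,T^*]$ and in the first half of that interval are Poisson with means $\asymp L$. Hence an event $G$ of the form $\{V\asymp L^{-2}\}$ has probability $1-o(1)$. Define
$$H_{+1}=\{n_1=0\},\qquad H_{-1}=\{n_1=1,\text{ and this infection precedes }S/2\}.$$
By Lemma 8(i), each event has probability at least a constant $c_0>0$. Each is independent of $(n_2,V)$.

On $H_{+1}\cap G$ we have $\tau\asymp L^{-2}$, and on $H_{-1}\cap G$ we have $\tau\asymp1$. We may therefore choose an integer $J$ such that
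$$|\log(L^{s+1}\tau)|\le J-1\quad\text{on }H_s\cap G,\qquad s=\pm1.$$

Put $Z=\xi_{ij}+\log(L^{s+1}\tau)$. Given the infection times of $z$ and $\xi_{ij}$, the count on $(z,q)$ is Poisson with mean $L^3e^Z$. Thus $Q_s$ is the image of the law of $(n_1+n_2,Z)$ under a kernel that does not depend on $s$.

Given infection times in $H_s\cap G$, the variable $Z$ has density $1/(2J)$ on $[-1,1]$. For either sign, the law of $(n_1+n_2,Z)$ therefore dominates the measure with density
$$(l,y)\longmapsto\frac{c_0}{2J}\min\big\{\mathbb P(n_2=l,\,G),\ \mathbb P(n_2=l-1,\,G)\big\}\,\mathbf 1\{|y|\le1\}.$$
The mean of $n_2$ tends to infinity, so $\mathrm{TV}(n_2,n_2+1)=o(1)$. This measure thus has mass $(c_0/J)(1-o(1))$, and any $\delta\le c_0/(2J)$ suffices. ∎

We now define two laws for the data. In both, the $\xi_{ij}$ are independent, uniform on $[-J,J]$, and independent of the signs.

- Under $\mathbb P_{\phi,a}$, the parameter lies in $\Theta(\phi,a)$, with signs uniform subject to $\prod_js_{ij}=a_i$ for all $i$.
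- Under $\mathbb Q_\phi$, the weights are guardless for $\phi$, with independent uniform signs.

**Lemma 11.** *For large $N$, the laws of $\mathcal U_k$ under $\mathbb P_{\phi,a}$ and $\mathbb Q_\phi$ are within $\varepsilon/2$ in total variation.*

*Proof.* By Lemma 9, passing to the ideal data under both laws costs $8/A+o(1)$. Discarding bad backbones costs a further $4/A+o(1)$.

Fix a good backbone, and put $\bar Q=(Q_{+1}+Q_{-1})/2$ and $D=(Q_{+1}-Q_{-1})/2$. The $M$ pairs of counts belonging to variable $i$ have law $\bar Q^{\otimes M}$ under $\mathbb Q_\phi$. Under $\mathbb P_{\phi,a}$, their law is
$$2^{1-M}\sum_{s:\ \prod_js_j=a_i}\ \bigotimes_j(\bar Q+s_jD)=\bar Q^{\otimes M}+a_iD^{\otimes M}.$$
By Lemma 10, we have $\|D^{\otimes M}\|_1\le(1-\delta)^M\le N^{-2}$.

These $N$ blocks are conditionally independent of one another and of $e_2$ and the flag counts, whose law is the same in both cases. Together with the backbone, they determine the ideal data. The total distance is at most $12/A+o(1)\le\varepsilon/2$. ∎

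### A.6 The reduction

**Proof of Theorem 2(c).** Suppose that an algorithm outputs $\beta_1$ with probability at least $1/2+\varepsilon$ throughout $\Theta$.

Given $\phi$, we can sample from $\mathbb Q_\phi$ to within $o(1)$ in total variation in polynomial time. It suffices to run the $k$ steps of the model with polynomially many bits of precision.

If $\phi$ is decisive, Lemma 11 shows that the algorithm, applied to this sample, returns the common value of the first variable with probability at least $1/2+\varepsilon/3$. A majority vote over $O(\log N)$ independent samples reduces the error probability to $1/(3N)$.

Now take a satisfiable 3-CNF formula on $N$ variables. For $i=1,\dots,N$, run this procedure on the current formula with variables $1$ and $i$ interchanged, and add a clause fixing variable $i$ to the returned value.

If all current satisfying assignments agree on variable $i$, the returned value is correct except with probability $1/(3N)$. If they do not, either value preserves satisfiability. We thus find a satisfying assignment with probability at least $2/3$, and we can verify it. Hence 3SAT is in RP.

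For circuits, the same reduction gives randomized polynomial-size circuits for 3SAT. Amplifying and fixing the random bits places 3SAT in P/poly. ∎

**Proof of Corollary 3.** If $I$ contains exactly one of $\pm1$, output that value, and otherwise guess uniformly. Suppose that $I$ contains both values with probability at most $1-4\varepsilon$. By validity, it contains only the correct value with probability at least $3\varepsilon$, and only the wrong value with probability at most $\varepsilon$. The output is then correct with probability at least $1/2+\varepsilon$. By Theorem 2(c), this cannot hold throughout $\Theta$ for all large $N$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 5

Keep Section 3.2 and Appendix A.1, and replace the graph of Section 3.3 as follows. Add two hubs $h_+$ and $h_-$, and terminal vertices $q$ and $z_{ij}$, with these edges.

| edge | $(o,q)$ | $(o,h_\pm)$ | $(h_\pm,z_{ij})$ |
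|---|---|---|---|
| exponent | $\lambda$ | $8\lambda$ | $\pm\gamma_{ij}-6\lambda$ |

Take $k=2L^8+2$. Again $X$ has rank $d$, and the exponents $\lambda$ and $8\lambda$ show that $\mathbf 1$ is not in its column space.

Let $c(v)$ count the occurrences of $v$ among $v_3,\dots,v_k$. Each guard and flag is the only edge into its endpoint, so $\mathcal I_k$ determines which of them fired. Let $\mathcal P'$ be the event that all guards are silent and
$$c(o)=0,\qquad\tfrac14L\le c(q)\le4L,\qquad\tfrac14L^8\le c(h_+)\le4L^8,\qquad\max_{i,j}|\log_Lc(z_{ij})-3|\le\eta/M.$$

**Validity.** Fix any $\beta$, and assume $\mathcal R$ and $\mathcal P'$. Then $L^\lambda T\asymp L$ and $L^{8\lambda}T\asymp L^8$. It follows that $L^\lambda\asymp L$, $T\asymp1$ and $\tau_{h_\pm}(T)\asymp L^8$.

The two Poisson processes feeding $z_{ij}$ are evaluated at arguments $\asymp L^{2\pm\gamma_{ij}}$. By (R1),
$$c(z_{ij})\asymp L^{2+|\gamma_{ij}|}. \tag{5}$$
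With $s_{ij}=\operatorname{sign}\gamma_{ij}$, we obtain $\sum_j|\gamma_{ij}-s_{ij}|\le\eta+O(M/\Lambda)\le2\eta$. Lemmas 7 and 4 apply as before.

Moreover, by (R1), $s_{ij}$ is the sign of the hub that infected $z_{ij}$ more often, which is visible in $\mathcal O_k$. The two intervals of Appendix A.3, with $\mathcal P'$ and these signs, are therefore valid.

**Shortness.** Take $\beta\in\Theta(\phi,a)$ or a guardless weight vector for $\phi$, and suppress the return edges after time $0$. On $\mathcal R$, the edges other than $(o,h_\pm)$ fire $O(L^4)$ times up to time $2$. Chebyshev's inequality for the hub counts then gives $T\in[0.9,1.1]$ with probability $1-o(1)$.

Since $2kL^{-15}<m^{-2}$, no return edge would have fired. Lemma 7, (R1) and (5) show that $\mathcal P'$ holds and $\hat\phi=\phi$.

**Hardness.** Under both $\mathbb P_{\phi,a}$ and $\mathbb Q_\phi$, the magnitudes $|\gamma_{ij}|=1+s_{ij}\xi_{ij}/\Lambda$ have the same joint law and are independent of the signs.

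Suppress the guards and the return edges after time $0$, which changes each law of $\mathcal I_k$ by $o(1)$. Condition on the magnitudes and on the hub processes. The infection times of the $z_{ij}$ then form independent Poisson processes with intensities
$$L^{-6}\big(L^{|\gamma_{ij}|}b_t(h_{s_{ij}})+L^{-|\gamma_{ij}|}b_t(h_{-s_{ij}})\big).$$

Changing a sign changes the intensity by $O(L^{-5})\,|b_t(h_+)-b_t(h_-)|$. For $t\le2$, this difference of hub counts has expected absolute value $O(L^4)$. Two Poisson processes can be coupled to agree except with probability at most the $L^1$ distance between their intensities.

Hence any two sign arrays can be coupled so that all infection times up to time $2$ agree, with probability $1-O(NM/L)$. The two laws of $\mathcal I_k$ are thus within $o(1)$ in total variation, and Appendix A.6 applies unchanged. ∎

### B.2 Proof of Proposition 6

Let $u_i$ be the vertex of case $i$, and put $r_i=\sum_v w(u_i,v)$. Let $W$ be the product of the weights along the edges of the case tree.

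Consider an ordering $i_1,\dots,i_k$ of the cases in which parents precede children and the marked case comes last. The corresponding history has probability
$$\frac Wn\prod_{t=1}^{k-1}\frac1{r_{i_1}+\dots+r_{i_t}}=\frac Wn\int_{\tau_{i_1}>\dots>\tau_{i_{k-1}}>0}\exp\Big(-\sum_i r_i\tau_i\Big)\,d\tau,$$
where $i$ ranges over the unmarked cases.

Sum over the orderings and substitute $\tau_i=e^{y_i}$. Up to a factor that does not depend on $\beta$, the likelihood is
$$\int_{\mathcal K}\exp\Big(\log W+\sum_iy_i-\sum_i\sum_v\exp\big(x_{(u_i,v)}^T\beta+y_i\big)\Big)\,dy,$$
where $\mathcal K$ is the convex set on which $y_i>y_j$ whenever $i$ is the parent of $j$.

Since $\log W$ is linear in $\beta$, the integrand is jointly log-concave in $(\beta,y)$. Prékopa's theorem [15] states that integrating a jointly log-concave function over some of its variables gives a log-concave function of the others. This proves the first claim.

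If the edges of $\mathcal U_k$ form a tree as stated, then its root must be $v_1$ and every vertex in it has exactly one case. The case tree is therefore known. Summing over the at most $k-1$ leaves that could be last proves the second claim. ∎
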